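# The Critical Counter Width for the Flow Size Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how many bits a packet counter needs if the proportion of flows with exactly $k$ packets is to be estimated. We consider all methods in which a flow updates one counter with $m$ states by a randomized rule that does not change with time. They are compared, in a Poisson traffic model, by the per-flow Cramér-Rao bound in the worst case over flow size distributions, with no limit on the maximum flow size. Counters that never wrap around fail for every $k>m$. We introduce the Wrapping Sketch, whose counters overflow deliberately, and show that its bound is of order at most $1+\sec^{2k}(\pi/m)/k$. We prove that no method in the class does better, up to a factor polynomial in $k/m^2+\ln m$. The critical width is therefore $\frac12\log_2(\pi^2k/\ln k)+o(1)$ bits, about half the number needed to write $k$ down. We also show that $\frac12\log_2K+4$ bits give the optimal order of worst-case total variance over the first $K$ sizes.

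**Index Terms**—Counter overflow, Cramér-Rao lower bounds, flow size distribution, sketching, stochastic matrices.

## I. INTRODUCTION

The flow size distribution $\boldsymbol\theta$ lists the proportion $\theta_k$ of flows having $k$ packets. At high link speeds it is measured using arrays of counters, such as the sketch Sk of Kumar et al. [2]. Veitch and Tune [1] used Fisher Information to optimize two descendants of Sk, the Flow Sampling Sketch (FSS) and the Eviction Sketch (ESk), and compared them to Flow Sampling (FS). They tuned the sampling rate and the number of ownership bits. The counter width $b$ was held fixed, and taken large enough that overflow could be neglected.

In this paper we ask how small $b$ can be. The apparent answer is $\log_2k$, since a narrower counter cannot hold the number $k$. However, the aim is to learn a proportion, and no individual flow size has to be recovered.

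Existing designs either pay the $\log_2k$ bits or give up exact sizes. Ribeiro et al. [3] count exactly up to a threshold and probabilistically beyond it, where they return a binned histogram. The space-optimal profile estimator of Chen, Indyk and Woodruff [4] uses counters that saturate just above the largest size of interest. Approximate counters [5], [6] are much narrower, but locate a size only to within a relative error. Counter braids [7] pass overflows to further counters, and need the flow keys for decoding. A probabilistic automaton with polylogarithmically many states can recognize the length $k$ with bounded error [8], but that error leaves a bias in $\theta_k$ which more flows do not remove.

Our main contribution is to determine the cost of a narrow counter. Consider all methods in which a flow updates one counter with at most $m=2^b$ states, by a time-invariant randomized rule. Let $V_k(m)$ be the smallest per-flow Cramér-Rao Lower Bound (CRLB) for $\theta_k$ that such a method can guarantee over all $\boldsymbol\theta$, whatever the maximum flow size. Section II gives the precise model. For $m\ge3$ and $k\ge2$ we prove

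$$\max\Big\{1,\ \frac{\sec^{2k}(\pi/m)}{\Lambda^{17}\,k}\Big\}\ \lesssim\ V_k(m)\ \lesssim\ 1+\frac{\sec^{2k}(\pi/m)}{k},\qquad \Lambda=\frac k{m^2}+\ln m. \tag{1}$$

Thus $V_k(m)$ is bounded when $m\ge\pi\sqrt{k/\ln k}$, and grows as a power of $k$ when $m$ is smaller by any fixed factor. The upper bound is achieved by a new method, the Wrapping Sketch (WSk), which has no flow-table and updates one counter per packet. Overflow is essential: without it the worst-case CRLB is infinite for all $k>m$.

Our second contribution concerns $\theta_1,\dots,\theta_K$ together. If an encoder sees a complete flow size and reports one of $m\le K$ symbols, the optimal total variance per flow is known to be of order $K/m$ [9], [10]. A counter is more restricted, because it sees one packet at a time. We show that it attains the same order once $m\ge16\sqrt K$.

Several of our tools have precedents. Contour inversion of the flow size generating function appears in [11], decompounding in [12], and the use of characters of group-valued sketches in [13]. Analytic test functions give lower bounds for trace reconstruction in [14]. The angle $\pi/m$ is that of Dmitriev and Dynkin [15], who showed that no eigenvalue of an $m\times m$ stochastic matrix lies beyond the chord from $1$ to $e^{2\pi i/m}$. Karpelevich found the full eigenvalue region [16], [17]. Eigenvalues alone do not give (1), since the matrices need not be normal and their size grows with $k$. We use cycle decompositions [18] instead, a known source of sector conditions [19]. To our knowledge, neither the reach of wrapping counters nor a bound for all counters of a given width has been obtained before for this problem.

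Section II sets up the model. Section III defines and analyzes WSk. Section IV proves the lower bounds and locates the critical width, with one calculation left to the Appendix. Section V treats many sizes at once, and Section VI concludes.

## II. FINITE COUNTERS AND FISHER INFORMATION

In this section we define the class of methods, and bound their information by that of a single flow.

We write $x\lesssim y$ if $x/y$ is bounded by an absolute constant. We put $[W]=\{1,\dots,W\}$, $\mathrm e(t)=e^{2\pi it}$, and

$$\psi=\pi/m,\qquad \zeta=e^{-i\psi},\qquad \gamma=\ln\sec\psi\ \ge\ \frac{\pi^2}{2m^2}.$$

Throughout, $m\ge3$.

### A. Modeling Framework

We adopt the Poisson approximation of [1] as our model. The number of flows is Poisson with known integer mean $N_f$. Their sizes are i.i.d. with law $\boldsymbol\theta$ on $[W]$, where each $\theta_y>0$, and are independent of their keys. Hash functions are ideal.

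**Definition: $m$-state method.** The memory consists of any number of counters, each with at most $m$ states. The key of a flow selects at most one counter, and two stochastic matrices. The first packet of the flow moves that counter according to the first matrix. Every later packet moves it according to the second, $\mathbf P$, using fresh randomness. The estimator sees the final memory, and any random configuration drawn beforehand independently of the traffic.

With $b$-bit counters the class contains Sk, FSS, per-flow Morris counters, and packet sampling into per-flow records. It contains ESk if the ownership variable is regarded as part of the counter. It excludes rules that consult a clock, sequence numbers or other counters.

We evaluate methods when flows arrive one after another. For Sk, FSS, ESk and the methods introduced here, the law of the final memory does not depend on packet order, so nothing is lost. For other methods our lower bounds are worst-case statements about the order.

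### B. Fisher Information and the CRLB

Let $\mathbf J$ be the Fisher Information of the observable divided by $N_f$. The diagonal of the constrained per-flow CRLB has the variational form

$$(\mathcal I^+)_{kk}=\sup\Big\{\frac{\delta_k^2}{\boldsymbol\delta^T\mathbf J\boldsymbol\delta}\ :\ \sum_y\delta_y=0,\ \delta_k\neq0\Big\}, \tag{2}$$

which may be infinite. We define

$$V_k(m)=\inf_{\text{methods}}\ \sup_{W\ge k,\ \boldsymbol\theta}\ (\mathcal I^+)_{kk}.$$

Suppose the row vector $\mathbf u$ is the law of a counter just after the first packet of a flow. If the flow has size $y$, it leaves the counter in state $j$ with probability $B_{jy}=(\mathbf u\mathbf P^{y-1})_j$. The information $\mathbf J_{\mathbf u,\mathbf P}$ in that state is given by

$$\boldsymbol\delta^T\mathbf J_{\mathbf u,\mathbf P}\,\boldsymbol\delta=\sum_j\frac{(\mathbf B\boldsymbol\delta)_j^2}{(\mathbf B\boldsymbol\theta)_j}, \tag{3}$$

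where unreachable states are omitted.

**Lemma 1:** For any $m$-state method, $\boldsymbol\delta^T\mathbf J\boldsymbol\delta$ is at most an average of the forms (3), with weights that do not depend on $\boldsymbol\delta$.

**Proof:** Reveal the number of flows, their keys, and the memory after each flow. This cannot reduce information. Given the past, each flow contributes a form (3), or zero if it is not sampled. The chain rule adds these contributions, and their expected number is $N_f$. ∎

By Cauchy-Schwarz, (3) is at most $\sum_y\delta_y^2/\theta_y$. Hence every method obeys the FS bound

$$(\mathcal I^+)_{kk}\ge\theta_k(1-\theta_k). \tag{4}$$

## III. THE WRAPPING SKETCH WSk

In this section we define WSk and prove the upper bound in (1).

### A. Definition

Let a counter $C$ take values in a finite abelian group, starting from zero, and let each packet add an independent copy of a random element $\Delta$. Take a character $\chi$ and put $z=\mathbb E\chi(\Delta)$. A flow of size $y$ contributes a factor $z^y$ to the mean of $\chi(C)$. At a load of $\alpha$ flows per counter we therefore have

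$$\mathbb E\chi(C)=C^*(z)=\exp\Big(\alpha\sum_y\theta_y(z^y-1)\Big). \tag{5}$$

This is the generating function of an unbounded Sk counter. A wrapping counter thus measures the same function as Sk does, but only at certain points.

Counting modulo $s$ with $\chi(x)=\mathrm e(x/s)$ reaches every $z$ in $\Pi_s$, the convex hull of the $s$-th roots of unity. A closed curve of such points determines $\boldsymbol\theta$.

**Definition: WSk$(z,w)$.** Let $z(t)$, $t\in\mathbb R/\mathbb Z$, be a Lipschitz curve in $\Pi_3\cup\dots\cup\Pi_m$ winding once around the origin, and let $w(t)$ be a positive probability density. Flows are hashed uniformly to $A=4N_f$ counters. Each counter draws its own $t$ from $w$, and counts modulo some $s\le m$ with increments satisfying $\mathbb E\,\mathrm e(\Delta/s)=z(t)$.

The value $t$ can be a hash of the counter's index, so it need not be stored. If only $A<4N_f$ counters are available, an FS front end restores the load $\alpha=1/4$, as in FSS. The total CRLB is then at most $4/A$ times the per-flow bounds below.

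### B. Variance Bound

Put $\xi=\chi(C)/(\alpha C^*(z))$, with the denominator frozen at the true $\boldsymbol\theta$. By (5), when the parameter moves in a direction $\boldsymbol\delta$ with zero sum, the mean of $\xi$ has derivative $\sum_y\delta_yz^y$. Also $|C^*(z)|\ge e^{-2\alpha}$, so for $\alpha=1/4$

$$\alpha|\xi|^2\le4e. \tag{6}$$

Suppose $T$ is a statistic of one counter and its configuration, whose mean has derivative $\delta_k$ in every such direction. The counters are i.i.d., each with information $\alpha\mathbf J$. Cauchy-Schwarz gives $\delta_k^2\le\mathbb E|T|^2\,\alpha\boldsymbol\delta^T\mathbf J\boldsymbol\delta$, and so

$$(\mathcal I^+)_{kk}\le\alpha\,\mathbb E|T|^2. \tag{7}$$

**Theorem 2:** For every $W$, $\boldsymbol\theta$ and $k\in[W]$, WSk$(z,w)$ satisfies

$$(\mathcal I^+)_{kk}\le\frac e{\pi^2}\int_0^1\frac{|z'(t)|^2}{|z(t)|^{2k+2}\,w(t)}\,dt. \tag{8}$$

In particular, $z(t)=\mathrm e(t)\cos\psi$ and $w=1$ give $(\mathcal I^+)_{kk}\le4e\sec^{2k}\psi$ for all $k$ simultaneously.

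**Proof:** Take $T=\xi\,z'(t)z(t)^{-k-1}/(2\pi i\,w(t))$. Its mean has derivative

$$\frac1{2\pi i}\oint\sum_y\delta_yz^{y-k-1}\,dz=\delta_k.$$

Now apply (6) and (7). The stated curve is the inscribed circle of $\Pi_m$. ∎

With 8-bit counters the factor $\sec^{2k}\psi$ stays below 2 up to $k=4600$. With 12-bit counters it does so beyond $k=10^6$.

### C. Optimizing the Curve

Using several moduli pushes the curve outward except at a few places. This saves a factor of $k$ in the exponential term.

**Theorem 3:** $V_k(m)\lesssim1+e^{2k\gamma}/k$.

**Proof:** Write the boundary of $\Pi_s$ as $e^{-d_s(t)}\mathrm e(t)$. At an angle $x$ from the midpoint of an edge, $d_s=\ln\sec(\pi/s)+\ln\cos x$. Hence $d_s$ vanishes at multiples of $1/s$, and has Lipschitz constant $2\pi\tan(\pi/s)$.

Take $d=\min_{3\le s\le m}d_s$, $z(t)=e^{-d(t)}\mathrm e(t)$ and $w\propto e^{kd}$. Then $|z'|\le4\pi|z|$, and (8) is at most $16e\,(\int e^{kd})^2$. It remains to show that

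$$\int_0^1e^{kd(t)}dt\lesssim1+e^{k\gamma}/\sqrt k. \tag{9}$$

Since $d\le d_m$ and $\cos x\le e^{-x^2/2}$, each interval $[a/m,(a+1)/m]$ contributes at most $e^{k\gamma}/\sqrt k$. This proves (9) for $m<8$.

Let $m\ge8$. By Dirichlet's approximation theorem, each $t$ lies within $1/(qm)$ of a fraction $a/q$ with $q\le m$. The modulus $s=q\lfloor m/q\rfloor$ exceeds $m/2$, so $\tan(\pi/s)\le8/m$. As $d_s(a/q)=0$,

$$d(t)\le\frac{16\pi}{qm^2}\le\frac{11\gamma}q.$$

The points with $q\le22$ lie in a bounded number of the intervals above. For each $q>22$ the corresponding points have measure at most $2/m$. Those with $q\ge11k\gamma$ contribute at most $2e$ in total. The rest contribute at most

$$\frac{22k\gamma}m\,e^{k\gamma/2}\le\frac{22\,(k\gamma)^{3/2}e^{k\gamma/2}}{\sqrt k}\lesssim\frac{e^{k\gamma}}{\sqrt k},$$

where we used $1/m\le\sqrt\gamma$. ∎

## IV. A BOUND FOR ALL METHODS

We now show that no other counter improves substantially on WSk. Fix $k\ge2$ and put $\rho=k/(k+1)$. Let $\boldsymbol\theta^W$ be the truncated geometric law $\theta^W_y\propto\rho^y$ on $[W]$, a member of the TG family of [1]. The bounds hold at this distribution even for methods tuned to it.

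### A. Test Functions

For a pair $(\mathbf u,\mathbf P)$ on at most $m$ states, let

$$\mathbf p=(1-\rho)\sum_{n\ge0}\rho^n\mathbf u\mathbf P^n.$$

This is the law of the counter after a flow of untruncated geometric size. Discard states with $p_j=0$, and give complex row vectors the inner product $\langle\boldsymbol\mu,\boldsymbol\nu\rangle=\sum_j\mu_j\bar\nu_j/p_j$.

For $f(z)=\sum_nf_nz^n$ write $\Phi f=\mathbf uf(\rho\mathbf P)$, and let $\|f\|_1,\|f\|_2$ be the norms of its coefficient sequence. Cauchy-Schwarz gives

$$|(\Phi f)_j|^2\le(k+1)\,p_j\sum_n|f_n|^2\rho^n(\mathbf u\mathbf P^n)_j,$$

and therefore

$$\|\Phi f\|\le\sqrt{k+1}\,\|f\|_2. \tag{10}$$

We call $f$ a *test function* if it is entire and $f(\rho)=0$, and we put $N(f)=\sup_{\mathbf u,\mathbf P}\|\Phi f\|$.

**Lemma 4:** For every test function with $f_{k-1}\ne0$, the CRLB at $\boldsymbol\theta^W$ obeys

$$\liminf_{W\to\infty}\ \inf_{\text{methods}}\ (\mathcal I^+)_{kk}\ \ge\ \frac{|f_{k-1}|^2}{e^2N(f)^2}.$$

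If the matrices $\mathbf P$ allowed in the methods are restricted, the supremum in $N(f)$ may be restricted likewise.

**Proof:** Multiply $f$ by a phase so that $f_{k-1}>0$. The function $s(y)=\operatorname{Re}f_{y-1}/(1-\rho)$ is bounded, and has mean $\operatorname{Re}f(\rho)=0$ under the untruncated geometric law. Let $Y\sim\boldsymbol\theta^W$ and $\delta_y=\theta_y^W(s(y)-\mathbb Es(Y))$. Then $\delta_k\to\rho^{k-1}f_{k-1}\ge f_{k-1}/e$.

Let $Z$ have conditional law $\mathbf u\mathbf P^{Y-1}$. The form (3) equals

$$\operatorname{Var}\,\mathbb E[s(Y)\mid Z]\ \le\ \max_{|g|\le\|s\|_\infty}\mathbb E\big[2s(Y)g(Z)-g(Z)^2\big].$$

The law of $Y$ is within total variation $\rho^W$ of the untruncated law. Passing to the latter changes the maximum by at most $6\|s\|_\infty^2\rho^W$, and turns it into $\|\operatorname{Re}\Phi f\|^2\le N(f)^2$. This is uniform in $(\mathbf u,\mathbf P)$, so Lemma 1 and (2) give the result. ∎

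### B. Counters That Do Not Wrap

Call a method *non-wrapping* if each $\mathbf P$ is triangular in some ordering of the states. This covers saturating versions of Sk, FSS and ESk, as well as Morris counters.

**Theorem 5:** If $k>m$, then $(\mathcal I^+)_{kk}$ at $\boldsymbol\theta^W$ tends to infinity with $W$, uniformly over non-wrapping $m$-state methods.

**Proof:** Take $f(z)=e^{-tz}-e^{-t\rho}$ with $t\ge1$. Write $\mathbf P=\mathbf D+\mathbf E$, with $\mathbf D$ diagonal and $\mathbf E$ strictly triangular. The Dyson expansion terminates:

$$e^{-t\rho\mathbf P}=\sum_{n<m}(-\rho)^n\int_{t_0+\dots+t_n=t}e^{-t_0\rho\mathbf D}\mathbf E\cdots\mathbf E\,e^{-t_n\rho\mathbf D}.$$

Its entries are bounded in modulus by those of $\sum_{n<m}(t\rho\mathbf P)^n/n!$. Thus $|(\Phi f)_j|\le2(k+1)t^{m-1}p_j$, and $\|\Phi f\|\le2(k+1)t^{m-1}$. On the other hand $|f_{k-1}|=t^{k-1}/(k-1)!$. Apply Lemma 4 and let $t\to\infty$. ∎

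### C. Cycle Decomposition

For a general counter we introduce the restarted chain $\mathbf R=\rho\mathbf P+(1-\rho)\mathbf 1\mathbf u$. It has at most $m$ states, and $\mathbf p$ is a stationary law. If $f$ is a test function, the entries of $\Phi f$ sum to $f(\rho)=0$. Consequently

$$\Phi(zf)=(\Phi f)\mathbf R. \tag{11}$$

The next lemma says that $e^{-i\omega}(\mathbf R-\mathbf I)$ is dissipative at $\omega=\psi$, and that at larger angles the defect has small trace.

**Lemma 6:** Let $\psi\le\omega\le\pi/2$. There are finitely many vectors $\boldsymbol\phi_a$, with $\sum_a\|\boldsymbol\phi_a\|^2\le m\omega^3/(2\pi)$, such that for all $\boldsymbol\mu$

$$\operatorname{Re}\big[e^{-i\omega}\langle\boldsymbol\mu(\mathbf R-\mathbf I),\boldsymbol\mu\rangle\big]\le\sum_a|\langle\boldsymbol\mu,\boldsymbol\phi_a\rangle|^2. \tag{12}$$

For $\omega=\psi$ the left side is at most zero.

**Proof:** By stationarity, the edge weights $p_jR_{jj'}$ form a circulation. They are therefore a sum of simple directed cycles $c$, loops included, with weights $w_c>0$ and lengths $\ell_c\le m$. These satisfy $\sum_{c\ni j}w_c=p_j$.

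Put $v_j=\mu_j/p_j$, so that $\langle\boldsymbol\mu\mathbf R,\boldsymbol\mu\rangle=\sum_{j,j'}p_jR_{jj'}v_j\bar v_{j'}$. On a cycle $c=(j_0,\dots,j_{\ell_c-1})$ define

$$\hat v_{c,n}=\ell_c^{-1/2}\sum_{x=0}^{\ell_c-1}v_{j_x}\,\mathrm e(nx/\ell_c),\qquad 0\le n<\ell_c.$$

The left side of (12) equals

$$\sum_cw_c\sum_n\big[\cos(2\pi n/\ell_c-\omega)-\cos\omega\big]\,|\hat v_{c,n}|^2.$$

A bracket is positive only if $0<n<\ell_c\omega/\pi$, which never happens when $\omega=\psi$. In general a cycle has at most $\ell_c\omega/\pi$ positive brackets, each at most $\omega^2/2$.

The functional $\boldsymbol\mu\mapsto\hat v_{c,n}$ has squared norm $\ell_c^{-1}\sum_{j\in c}1/p_j$. Keeping only the positive terms gives (12), with

$$\sum_a\|\boldsymbol\phi_a\|^2\le\frac{\omega^3}{2\pi}\sum_cw_c\sum_{j\in c}\frac1{p_j}\le\frac{m\omega^3}{2\pi}.\qquad∎$$

**Lemma 7:** Let $f$ be a test function and $t_1\ge0$.

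(a) $N(zf)\le N(f)$.

(b) $N(e^{t_1\zeta(z-1)}f)\le N(f)$.

(c) Let $\psi\le\omega\le\pi/2$ and $f^{(t)}=\exp(te^{-i\omega}(z-1))f$. Then

$$N(f^{(t_1)})^2\le N(f)^2+(k+1)\,m\omega^3\sup_{\|x\|_2=1}\int_0^{t_1}\Big|\sum_nf_n^{(t)}\bar x_n\Big|^2dt.$$

**Proof:** Cauchy-Schwarz and stationarity give $\|\boldsymbol\mu\mathbf R\|\le\|\boldsymbol\mu\|$, so (a) follows from (11).

By (11) again, $\boldsymbol\mu_t=\Phi f^{(t)}$ satisfies $\dot{\boldsymbol\mu}_t=e^{-i\omega}\boldsymbol\mu_t(\mathbf R-\mathbf I)$. Lemma 6 yields

$$\frac d{dt}\|\boldsymbol\mu_t\|^2\le2\sum_a\big|\langle f^{(t)},\Phi^*\boldsymbol\phi_a\rangle_{\ell^2}\big|^2.$$

For $\omega=\psi$ the derivative is at most zero, which proves (b). For (c), integrate and use $\|\Phi^*\boldsymbol\phi_a\|_2^2\le(k+1)\|\boldsymbol\phi_a\|^2$, from (10). ∎

### D. The Lower Bound

**Theorem 8:** Let $m\ge3$, $k\ge2$ and $\Lambda=k/m^2+\ln m$. For all $W$ sufficiently large in terms of $k$ and $m$, every $m$-state method satisfies, at $\boldsymbol\theta^W$,

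$$(\mathcal I^+)_{kk}\gtrsim\Lambda^{-17}e^{2k\gamma}/k.$$

**Proof:** If $k\le3m^2$ then $e^{2k\gamma}\lesssim1$, and (4) suffices.

Next put $n=k-1$ and $t=n\sec\psi$, and take $f=(z-\rho)e^{t\zeta(z-1)}$. Lemma 7(b) and (10) give $N(f)^2\le2(k+1)$. By Stirling's bound,

$$|f_n|=\frac{e^{-n}n^n}{n!}\,\sec^n\psi\ |\cos\psi-\rho\zeta|\ \ge\ \frac{\rho\sin\psi}{e\sqrt n}\,\sec^n\psi.$$

Lemma 4 then gives

$$(\mathcal I^+)_{kk}\gtrsim\frac{e^{2k\gamma}}{k^2m^2}. \tag{13}$$

Since $km^2\le\Lambda m^4$, this proves the theorem when $\Lambda>m^{1/4}$, and also when $m$ is bounded.

In the remaining case $m$ is large, $k>3m^2$ and $\Lambda\le m^{1/4}$. There the polynomial loss in (13) must be removed. The Appendix does this using Lemma 7(c). ∎

The geometric law is not special. If $\boldsymbol\theta\ge\kappa\boldsymbol\theta^W$ entrywise, then (3) increases by a factor of at most $1/\kappa$, so the bound holds at $\boldsymbol\theta$ after multiplication by $\kappa$. For a power law $\theta_y\propto y^{-\nu}$ with fixed $\nu>1$, one can take $\kappa$ of order $k^{1-\nu}$. The exponential rate is unchanged.

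### E. The Critical Width

**Theorem 9:** The bounds (1) hold for all $m\ge3$ and $k\ge2$. As $k\to\infty$:

(a) For fixed $m$, $V_k(m)^{1/k}\to\sec^2(\pi/m)$.

(b) If $m\ge\pi\sqrt{k/\ln k}$, then $V_k(m)\lesssim1$.

(c) If $m\sim\eta\pi\sqrt{k/\ln k}$ with $0<\eta<1$ fixed, then $V_k(m)=k^{\eta^{-2}-1+o(1)}$.

**Proof:** Equation (1) combines Theorems 3 and 8 with (4) at $\theta_k=1/2$. Part (a) is immediate. For (b) and (c) use $2k\gamma=\pi^2k/m^2+O(k/m^4)$, noting that $\Lambda=O(\ln k)$ in (c). ∎

Since $V_k(m)$ is non-increasing in $m$, the transition occurs at

$$b^*=\tfrac12\log_2\frac{\pi^2k}{\ln k}.$$

At this width the CRLB is bounded. With one bit fewer it is $k^{3+o(1)}$, and with two bits fewer it is $k^{15+o(1)}$.

## V. MANY SIZES AT ONCE

When $m\ge\sqrt K$, Theorem 2 bounds the total variance of the first $K$ sizes by $O(K)$. It reads only one character from each counter. We can read many by splitting the counter into two wheels, following the dissection used in the circle method [20].

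**Theorem 10:** Let $K\ge2$ and $m\ge16\sqrt K$. There is an $m$-state counter array such that, for all $W\ge K$ and all $\boldsymbol\theta$,

$$\sum_{k\le K}(\mathcal I^+)_{kk}\le256e^2\,(1+K/m).$$

For the uniform law on $[K]$, every $m$-state method has $\sum_{k\le K}(\mathcal I^+)_{kk}\ge\max\{1/2,\ K/(4m)\}$.

**Proof:** Let $Q=\lfloor m/4\rfloor$ and $\beta_q=4/(qm)$. By Dirichlet's theorem, each $t\in\mathbb R/\mathbb Z$ can be written as $a/q+\beta$ with $0\le a<q\le Q$ and $|\beta|\le\beta_q$. Fix the lexicographically first such $(q,a)$ for each $t$. Let $\mathcal A(q,\beta)$ be the set of $a$ for which $(q,a,\beta)$ is a chosen representation.

Put $\sigma=\sum_{q\le Q}q^{-1/2}\le\sqrt m$. Each of $4N_f$ counters draws $q$ with probability $q^{-1/2}/\sigma$, and then $\beta$ uniformly from $[-\beta_q,\beta_q]$. The joint density is $w_q=q^{-1/2}/(2\sigma\beta_q)$.

The counter takes values in $\mathbb Z_q\times\mathbb Z_\ell$, where $\ell=\lfloor m/q\rfloor\ge\max\{4,\ 4m/(5q)\}$. We have

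$$d_\ell(\beta)\le2\pi\,(4/\ell)\,\beta_q\le40\pi/m^2.$$

Hence $r\,\mathrm e(\beta)\in\Pi_\ell$ for $r=e^{-40\pi/m^2}$, and our assumption on $m$ gives $r^{-2K}\le e$. Each packet adds $(1,\Delta)$, where $\mathbb E\,\mathrm e(\Delta/\ell)=r\,\mathrm e(\beta)$.

The character $(x,x')\mapsto\mathrm e(ax/q+x'/\ell)$ measures the point $z_a=r\,\mathrm e(a/q+\beta)$. Let $\xi_a$ be its statistic from Section III-B, and put

$$T_k=w_q^{-1}\sum_{a\in\mathcal A(q,\beta)}z_a^{-k}\xi_a.$$

The mean of $T_k$ has derivative $\int_0^1\sum_y\delta_y(r\,\mathrm e(t))^{y-k}dt=\delta_k$. Parseval's identity on blocks of $q$ consecutive values of $k$, together with (6), gives

$$\alpha\sum_{k\le K}|T_k|^2\le r^{-2K}w_q^{-2}(K+q)\sum_a\alpha|\xi_a|^2\le4e^2(K+m)\,q\,w_q^{-2}.$$

Finally $\mathbb E[q\,w_q^{-2}]=\sum_q2\beta_q\,q/w_q=64\sigma^2/m^2\le64/m$. The upper bound follows from (7).

The converse is the trace argument of [9]. For uniform $\boldsymbol\theta$, the inequality $B_{jy}^2\le B_{jy}$ gives $\operatorname{tr}\mathbf J_{\mathbf u,\mathbf P}\le Km$. By Lemma 1, the $K-1$ eigenvalues of $\mathbf J$ on the zero-sum subspace sum to at most $Km$. Their reciprocals therefore sum to at least $(K-1)^2/(Km)\ge K/(4m)$. The bound $1/2$ follows from (4). ∎

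The condition on $m$ can be relaxed by at most $O(\log\log K)$ bits. Indeed, if $m\le\frac\pi2\sqrt{K/\ln K}$, then Theorem 9 shows that the worst-case CRLB of $\theta_K$ alone is at least $K^{3-o(1)}$.

## VI. CONCLUSIONS

We have studied counter width for methods in which each flow drives one finite counter by a time-invariant rule. In the worst case over flow size distributions, a counter that never wraps resolves sizes only up to its number of states $m$. A wrapping counter keeps the CRLB bounded up to $k\sim(2/\pi^2)\,m^2\ln m$, and no counter in the class reaches further. For fixed $m$, the optimal CRLB grows exponentially in $k$ with base exactly $\sec^2(\pi/m)$.

These results concern the number of bits a flow can touch. They do not say that narrow counters save total memory, and in Theorem 10 each extra bit halves the term $K/m$.

Three questions remain open. We have not determined whether the factor $\Lambda^{17}$ can be removed. Our lower bound requires $W$ to be large, and a known maximum size close to $k$ may change the answer. Finally, that bound is per flow and allows any number of counters, so the joint tradeoff between width and array size at heavy load is not settled.

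## APPENDIX

### The Remaining Case of Theorem 8

Assume that $k>3m^2$, that $\Lambda\le m^{1/4}$, and that $m$ exceeds a large absolute constant. Note that $\Lambda\ge\ln m$ and $k\le\Lambda m^2$.

We begin with a filter centered on the frequency $\psi$. We amplify that frequency by a short evolution at the larger angle $\omega=\Lambda\psi$, controlled by Lemma 7(c). We then evolve at angle $\psi$, which by Lemma 7(b) costs nothing.

*1) The test function.* Let $h(z)=\frac1{2m}\sum_{n<2m}(\zeta z)^n$, so that $h(1)=0$ and $h(\bar\zeta)=1$. The standard estimate for the Dirichlet kernel gives an absolute $c_0>0$ with

$$|h(e^{i(\psi+x)})|=\frac{|\sin mx|}{2m|\sin(x/2)|}\le e^{-c_0\min(m^2x^2,1)},\qquad|x|\le\pi.$$

Put $M=\lceil\pi^2\Lambda^2/c_0\rceil$ and $g(z)=h(z/\rho)\,h(z)^M$. This is a test function. Since $\rho^{-2m}\le e$,

$$\|g\|_1\le e,\qquad \|h(\cdot/\rho)\|_2\le e/\sqrt{2m},\qquad g(\bar\zeta)\ge1.$$

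Define

$$f^{(t)}=g\exp\big(te^{-i\omega}(z-1)\big)\quad(0\le t\le m^2),\qquad F=f^{(m^2)}\exp\big((k-2m^2)\zeta(z-1)\big).$$

Let $G=\exp\big(m^2[\cos(\omega-\psi)-\cos\omega]\big)$. The bracket equals $2\sin(\omega-\psi/2)\sin(\psi/2)\ge2\Lambda/m^2$, so $G\ge m$.

*2) Size of $f^{(t)}$.* We have

$$\cos(\omega-\psi-x)-\cos(\omega-\psi)\le\min(\omega|x|,\ \omega^2).$$

Hence, at $z=e^{i(\psi+x)}$ and for $t\le m^2$,

$$\big|h(z)^Me^{te^{-i\omega}(z-1)}\big|\le G\exp\big(\min(\pi\Lambda m|x|,\ \pi^2\Lambda^2)-\pi^2\Lambda^2\min(m^2x^2,1)\big)\le e^{1/4}G.$$

By Parseval's identity,

$$\|f^{(t)}\|_2\le3G/\sqrt m. \tag{14}$$

*3) Location of the coefficients.* Each of $f^{(t)}$ and $F$ has the form $g\,e^{\tau(z-1)}$, where

$$|\tau|\le k-m^2,\qquad|\tau|-\operatorname{Re}\tau\le\tfrac12m^2\omega^2+\tfrac12k\psi^2\le\pi^2\Lambda^2.$$

The coefficients of $e^{\tau(z-1)}$ have moduli $e^{|\tau|-\operatorname{Re}\tau}$ times the Poisson probabilities of mean $|\tau|$.

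Put $H=m\Lambda^3$. For large $m$ we have $\deg g\le H$ and $2H\le m^2-1$. The Poisson mass further than $H$ from the mean is at most $2e^{-H^2/(4k)}\le2e^{-\Lambda^5/4}$. Therefore

$$\sum_{|n-|\tau||>2H}\big|(g\,e^{\tau(z-1)})_n\big|\le2e^{1+\pi^2\Lambda^2-\Lambda^5/4}\le m^{-2}. \tag{15}$$

*4) Bounding $N(F)$.* Let $\|x\|_2=1$. By (14) and (15),

$$\int_0^{m^2}\Big|\sum_nf^{(t)}_n\bar x_n\Big|^2dt\le\frac{18G^2}m\int_0^{m^2}\sum_{|n-t|\le2H}|x_n|^2\,dt+\frac2{m^2}\lesssim\Lambda^3G^2.$$

We have $km\omega^3\le\pi^3\Lambda^4$, and (10) gives $N(g)^2\lesssim k\le\Lambda G^2$. Parts (b) and (c) of Lemma 7 now yield

$$N(F)^2\le N(f^{(m^2)})^2\lesssim\Lambda^7G^2. \tag{16}$$

*5) A large coefficient.* Since $\gamma=1-\cos\psi+O(m^{-4})$ and $k\le m^{9/4}$,

$$|F(\bar\zeta)|\ge G\,e^{(k-2m^2)(1-\cos\psi)}\gtrsim Ge^{k\gamma}.$$

By (15), the coefficients of $F$ outside a window of at most $4H+1$ indices have total modulus at most $m^{-2}$. All indices in the window are at most $k-m^2+2H\le k-1$. Hence some $n\le k-1$ has $|F_n|\gtrsim Ge^{k\gamma}/H$.

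Take $f=z^{k-1-n}F$. By Lemma 7(a), (16) and Lemma 4, for all large $W$,

$$(\mathcal I^+)_{kk}\gtrsim\frac{e^{2k\gamma}}{H^2\Lambda^7}=\frac{e^{2k\gamma}}{m^2\Lambda^{13}}\ge\frac{e^{2k\gamma}}{k\,\Lambda^{17}}.\qquad∎$$

## REFERENCES

[1] D. Veitch and P. Tune, "Optimal skampling for the flow size distribution," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[2] A. Kumar, M. Sung, J. Xu, and J. Wang, "Data streaming algorithms for efficient and accurate estimation of flow size distribution," in *Proc. ACM SIGMETRICS*, 2004.

[3] B. Ribeiro, T. Ye, and D. Towsley, "A resource-minimalist flow size histogram estimator," in *Proc. ACM IMC*, 2008.

[4] J. Y. Chen, P. Indyk, and D. P. Woodruff, "Space-optimal profile estimation in data streams with applications to symmetric functions," arXiv:2311.17868.

[5] R. Morris, "Counting large numbers of events in small registers," *Commun. ACM*, vol. 21, 1978.

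[6] J. Nelson and H. Yu, "Optimal bounds for approximate counting," arXiv:2010.02116.

[7] Y. Lu, A. Montanari, and B. Prabhakar, "Detailed network measurements using sparse graph counters: The theory," arXiv:0710.0658.

[8] R. Freivalds, "On the growth of the number of states in result of the determinization of probabilistic finite automata," *Avtomatika i Vychislitel'naya Tekhnika*, 1982.

[9] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.*, vol. 21, 2020.

[10] J. Acharya, C. L. Canonne, and H. Tyagi, "Inference under information constraints II: Communication constraints and shared randomness," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[11] N. Hohn and D. Veitch, "Inverting sampled traffic," in *Proc. ACM IMC*, 2003.

[12] B. Buchmann and R. Grübel, "Decompounding: An estimation problem for Poisson random sums," *Ann. Statist.*, vol. 31, 2003.

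[13] D. Wang, "Harmonic decomposition in data sketches," in *Proc. ACM STOC*, 2025.

[14] F. Nazarov and Y. Peres, "Trace reconstruction with $\exp(O(n^{1/3}))$ samples," in *Proc. ACM STOC*, 2017.

[15] N. Dmitriev and E. Dynkin, "On characteristic roots of stochastic matrices," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 10, 1946.

[16] F. I. Karpelevich, "On the characteristic roots of matrices with nonnegative elements," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 15, 1951.

[17] S. Kirkland, T. Laffey, and H. Šmigoc, "The Karpelevič region revisited," arXiv:2005.02452.

[18] S. L. Kalpazidou, *Cycle Representations of Markov Processes*. Springer, 1995.

[19] P. Mathieu, "Carne-Varopoulos bounds for centered random walks," *Ann. Probab.*, vol. 34, 2006.

[20] R. C. Vaughan, *The Hardy-Littlewood Method*, 2nd ed. Cambridge Univ. Press, 1997.
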